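# An Interior Point Method without Newton Systems for Hyper-Sparse Linear and Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basis preconditioners bring the sparse linear algebra of the simplex method into interior point methods. We show that a basis can replace the Newton system altogether. We give a path-following method for monotone linear complementarity problems of order $n$, which include linear and convex quadratic programs. Each step changes one nonbasic variable and reads one column of a tableau.

The method starts from a tableau and a well-centred strictly feasible point. It reduces the barrier parameter by the factor $e^L$ using $O(nL)$ pivots, provided that $L\ge1$ and the initial scaled tableau has norm at most $e^L$. If every tableau generated has at most $f$ nonzeros in each row and column, the expected total work is $O(nf^2L\log^2 n)$ operations in exact arithmetic. No assumption is made on the fill-in of the Newton system. The bound is nearly linear in $n$ when $f$ and $L$ are polylogarithmic.

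## 1 Introduction

This paper studies the cost of solving the pair of linear programs

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank, and their convex quadratic counterparts. A primal-dual interior point method spends most of its time on Newton systems with the matrix

$$\begin{bmatrix}\Theta^{-1}&A^T\\A&0\end{bmatrix},\qquad \Theta=\operatorname{diag}(\theta_j),\quad\theta_j=x_j/s_j .$$

For some problems the factors of this matrix fill in badly, although basis matrices remain very sparse. Al-Jeiroudi, Gondzio and Hall [2], building on Oliveira and Sorensen [15], exploited this contrast. They write $A=[B,N]$, where $B$ consists of the first $m$ independent columns in order of decreasing $\theta_j$, and use this *greedy basis* to precondition conjugate gradients. The quality of the preconditioner is decided by

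$$V=\Theta_B^{-1/2}B^{-1}N\Theta_N^{1/2}.\tag{2}$$

They asked how $B$ should be chosen and how inexact directions affect convergence. They also named quadratic programming as a goal.

Parts of this programme are understood. Monteiro, O'Neal and Tsuchiya [14] bound $V$ by a condition number of $A$, uniformly in $\Theta$. Al-Jeiroudi and Gondzio [1] prove polynomial convergence with inexact directions. Schork and Gondzio [17] use simplex pivots to keep the entries of $V$ bounded.

These results do not give the interior point method the main advantage of a sparse simplex code. On the *hyper-sparse* problems of Hall and McKinnon [8], the rows and columns of $B^{-1}N$ that are needed have few nonzeros, and a simplex iteration can cost far less than $n$ operations. A conjugate gradient iteration handles full vectors. Moreover, the standard analysis requires $O(\sqrt nL)$ Newton systems to reduce the barrier parameter by $e^L$. It therefore gives a bound of order $n^{3/2}L$ even for a perfect preconditioner.

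We show that the whole interior point method can inherit the sparsity of the tableau. Suppose that the tableaux generated have at most $f$ nonzeros per row and column. From a well-centred start whose scaled tableau has norm at most $e^L$, our method needs $O(nf^2L\log^2n)$ expected operations (Theorem 8). Three comparisons put this in context.

First, suppose that $V$ has bounded entries and the same sparsity. Then $\|V\|=O(f)$, so conjugate gradients solve a Newton system in $O(nf^2)$ operations, up to logarithms. A short-step method then costs $O(n^{3/2}f^2L)$, up to logarithms. We remove the factor $\sqrt n$: our bound for halving the barrier parameter matches the bound for one Newton system, up to logarithms.

Second, the nearly linear method of Dong, Lee and Ye [6] requires small treewidth, hence a sparse Cholesky factor. The almost linear method of Chen et al. [3] requires network structure. We assume neither.

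Third, the choice $f=n$ is always valid. It gives, up to logarithms, the $O(n^3L)$ bound of Kojima, Mizuno and Yoshise [12] for monotone complementarity problems. For dense linear programs, fast matrix multiplication does better [4].

The proof has two main ingredients. Monotonicity turns the gradient of a potential with respect to the *basic* variables into a descent direction for the *nonbasic* variables, so no system is solved. A penalty on outdated scaling factors then pays for all pivots without destroying this descent.

Several components are borrowed. Sampling columns of a skew-symmetric matrix against an exponential potential is due to Grigoriadis and Khachiyan [7], whose work bound is polynomial in the inverse accuracy. The hyperbolic cosine measure of centrality is used in [4], and delayed updating of the scaling goes back to Karmarkar [9]. Steps along circuits are used for linear systems in [10, 16] and for network optimization in [3, 18]. Pivoting to increase a determinant appears in [11, 17], and for symmetric principal pivots in [13].

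Our sparsity assumption is stronger than the empirical notion in [8], which concerns most rows and columns rather than all. We work with exact real numbers and count an elementary function as one operation. We report no experiments.

Section 2 states the problem and Section 3 introduces the scaled tableau. Section 4 describes the method, whose convergence is proved in Section 5. Section 6 deals with the choice of basis, Section 7 gives the complexity results, and Section 8 concludes.

## 2 The monotone problem and its central path

Let $n\ge2$ and let $\mathcal A$ be an affine set of pairs $(x,s)\in\mathbb R^n\times\mathbb R^n$. A *basis* labels one of $x_j,s_j$ as the nonbasic variable $u_j$ and the other as the basic variable $w_j$, for every $j$, in such a way that $\mathcal A$ is described by

$$w=Tu+t.\tag{3}$$

We call $T$ the *tableau*. We assume that one basis is given and that its tableau is *monotone*, meaning that $h^TTh\ge0$ for all $h$. The problem is to find $(x,s)\in\mathcal A$ with $x,s\ge0$ and $x^Ts=0$.

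A difference of two points of $\mathcal A$ satisfies $\Delta u^TT\Delta u=\Delta x^T\Delta s$, whichever basis is used. Hence every tableau is monotone.

For the linear program (1), take $u=(s_B,x_N)$ and $w=(x_B,s_N)$. Eliminating $y$ gives

$$T=\begin{bmatrix}0&-B^{-1}N\\(B^{-1}N)^T&0\end{bmatrix}.$$

A column of $T$ is thus a column or a row of the usual simplex tableau. For the convex quadratic program $\min\{c^Tx+\frac12x^TQx: Ax\ge b,\ x\ge0\}$, the optimality conditions have the form (3) with

$$T=\begin{bmatrix}Q&-A^T\\A&0\end{bmatrix}.$$

Bases serve only as coordinate systems, and their basic solutions need not be feasible.

A point of $\mathcal A$ is *strictly feasible* if $x,s>0$. The central path is defined by $x_js_j=\mu$ for all $j$, where $\mu>0$ is the barrier parameter. Put

$$\lambda=4\ln(5n),\qquad p_j=\ln\frac{x_js_j}{\mu},\qquad H_j=\cosh(\lambda p_j),$$

and note that $\lambda>6.4$. A strictly feasible point is *centred* for $\mu$ if

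$$\sum_jH_j\le3n.\tag{4}$$

This holds, for example, if $|p_j|\le1/\lambda$ for all $j$. Section 7.1 shows how to obtain such a point without adding dense rows or columns. Unmarked norms are Euclidean or spectral.

## 3 The scaled tableau

From now on, $\theta_j>0$ is a stored *weight* which only approximates $x_j/s_j$. Let $d_j=\theta_j^{1/2}$ if $u_j=x_j$, and let $d_j=\theta_j^{-1/2}$ if $u_j=s_j$. With $D=\operatorname{diag}(d_j)$, define

$$\hat u_j=\frac{u_j}{d_j\sqrt\mu},\qquad \hat w_j=\frac{d_jw_j}{\sqrt\mu},\qquad W=DTD.$$

A move stays in $\mathcal A$ exactly when $\Delta\hat w=W\Delta\hat u$. The *scaled tableau* $W$ is monotone and does not depend on $\mu$.

We measure the quality of a basis by

$$\gamma_i=1+\sum_jW_{ij}^2,\qquad \omega(W)=\max\Big\{\Big(\frac1n\sum_i\gamma_i^2\Big)^{1/2},\ \max_{i,j}|W_{ij}|\Big\}\ge1.\tag{5}$$

For a linear program, the off-diagonal blocks of $W$ are $-V$ and $V^T$. The $\gamma_i$ are then the diagonal entries of $I+VV^T$ and $I+V^TV$. These are the two matrices whose spectra govern conjugate gradients in [2].

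## 4 The relaxation method

### 4.1 The potential function

We have $p_j=\ln(\hat u_j\hat w_j)$. The error in the $j$th weight is

$$r_j=\ln\frac{\hat u_j}{\hat w_j}=\pm\ln\frac{x_j}{\theta_js_j}.$$

Our potential is

$$\Phi=\sum_j\psi(\hat u_j,\hat w_j),\qquad \psi(\hat u_j,\hat w_j)=\frac1\lambda\cosh(\lambda p_j)+\frac12r_j^2.\tag{6}$$

It is nonnegative and does not depend on the basis. The partial derivatives of its $j$th term are

$$a_j=\frac{\partial\psi}{\partial\hat u_j}=\frac{\sinh(\lambda p_j)+r_j}{\hat u_j},\qquad g_j=\frac{\partial\psi}{\partial\hat w_j}=\frac{\sinh(\lambda p_j)-r_j}{\hat w_j}.$$

Consequently

$$a_jg_j=e^{-p_j}\,(H_j^2-1-r_j^2).\tag{7}$$

Along the direction $\Delta\hat u=-g$, the derivative of $\Phi$ is $-a^Tg-g^TWg\le-a^Tg$. We will see from (7) that this is negative whenever the point is not centred and the weight errors are moderate. The method samples one coordinate of this direction.

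### 4.2 The algorithm

The input is a number $L\ge1$, a point centred for $\mu=\mu_0$, a basis, and weights with $|r_j|\le\frac12$. One may take $\theta_j=x_j/s_j$.

**Relaxation Algorithm.** Perform $\lceil\lambda L\rceil$ *stages*. In each stage, replace $\mu$ by $e^{-1/\lambda}\mu$ and then repeat the following *step* for as long as $\sum_jH_j>3n$.

1. Take a number $\bar\omega\ge\omega(W)$ and put $\alpha=1/(100\lambda\bar\omega)$. Draw an index $j$ with probability $\pi_j=H_j^2/\|H\|^2$.
2. Put $\delta_j=-\alpha g_j/H_j^2$. Form a trial point by adding $\delta_j$ to $\hat u_j$ and $W_{ij}\delta_j$ to each $\hat w_i$. Move to it if this does not increase $\Phi$.
3. For each $i$ with $|r_i|>\frac12$, reset $\theta_i$ to $x_i/s_i$.
4. Change the basis if desired.

Parts 2 and 3 involve only the index $j$ and the rows in which column $j$ is nonzero. The basis may be chosen by any rule, which may depend on the whole history of the run.

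## 5 The convergence of the relaxation method

We first bound the change in one term of the potential.

**Lemma 1** *Suppose that $|p_i|,|r_i|\le\frac12$. Then $|g_i|\le2.5H_i$. If $|\delta|,|\delta'|\le1/(40\lambda)$, then adding $(\delta,\delta')$ to $(\hat u_i,\hat w_i)$ keeps both numbers positive, changes $r_i$ by at most $\frac12$, and increases $\psi$ by at most*

$$a_i\delta+g_i\delta'+7\lambda H_i(\delta^2+\delta'^2).$$

**Proof** We drop the index $i$. Since $\ln\hat u=(p+r)/2$ and $\ln\hat w=(p-r)/2$, both $\hat u$ and $\hat w$ are at least $e^{-1/2}$. Also $|\hat ua|$ and $|\hat wg|$ are at most $H+\frac12\le1.5H$. This gives $|g|\le2.5H$.

Put $\rho=\delta/\hat u$ and $\ell=\ln(1+\rho)$, and define $\rho',\ell'$ in the same way from $\delta',\hat w$. We have $|\rho|\le1/(24\lambda)<0.01$. Hence $|\ell-\rho|\le\rho^2$ and $\ell^2\le1.1\rho^2$, and likewise for the primed quantities.

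The changes in $p$ and $r$ are $\ell+\ell'$ and $\ell-\ell'$, each at most $0.1/\lambda$ in absolute value. Between the old and new values of $p$, the function $\cosh(\lambda p)$ is therefore at most $2H$. By Taylor's theorem, the change in $\psi$ is at most

$$\sinh(\lambda p)(\ell+\ell')+\lambda H(\ell+\ell')^2+r(\ell-\ell')+\tfrac12(\ell-\ell')^2\le\hat ua\,\ell+\hat wg\,\ell'+2\lambda H(\ell^2+\ell'^2).$$

Replacing $\ell,\ell'$ by $\rho,\rho'$ in the linear terms costs at most $1.5H(\rho^2+\rho'^2)$, and $1.5\le0.25\lambda$. The change thus exceeds $a\delta+g\delta'$ by at most

$$2.45\lambda H(\rho^2+\rho'^2)\le2.45e\lambda H(\delta^2+\delta'^2)\le7\lambda H(\delta^2+\delta'^2).\qquad\square$$

The next lemma shows that the iterates stay near the central path, whatever the random choices.

**Lemma 2** *Before and after every step, the point is strictly feasible and $|p_j|,|r_j|\le\frac12$ for all $j$. Every trial move satisfies the assumptions of Lemma 1 at every index. A reset multiplies a weight by a factor between $e^{-1}$ and $e$.*

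**Proof** We use induction. A stage starts at a centred point with all $|r_j|\le\frac12$. Reducing $\mu$ leaves $r_j$ unchanged and adds $1/\lambda$ to $p_j$, so it multiplies $H_j$ by at most $e$. Afterwards

$$\Phi\le8.2n/\lambda+n/8.$$

No later operation in the stage increases $\Phi$. Throughout the stage, therefore,

$$e^{\lambda|p_j|}\le2H_j\le2\lambda\Phi\le(16.4+\ln(5n))\,n\le25n^2=e^{\lambda/2},$$

which gives $|p_j|\le\frac12$.

At the start of a step, Lemma 1 gives $|\delta_j|\le2.5\alpha$. Since $\bar\omega\ge\max\{1,|W_{ij}|\}$, every scaled variable changes by at most $2.5\alpha\bar\omega=1/(40\lambda)$. By Lemma 1, the trial point is strictly feasible and has $|r_i|\le1$ for all $i$. Part 3 restores $|r_i|\le\frac12$, changing each $\ln\theta_i$ by at most 1. □

We now come to the main estimate.

**Lemma 3** *Conditionally on the past, part 2 of a step decreases $\Phi$ in expectation by at least $1/(600\lambda\bar\omega)$.*

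**Proof** Let $\Delta_j$ be the change in $\Phi$ at the trial point for index $j$. The actual change is $\min\{\Delta_j,0\}\le\Delta_j$. By Lemmas 1 and 2,

$$\Delta_j\le\delta_j\Big(a_j+\sum_ig_iW_{ij}\Big)+7\lambda\delta_j^2\Big(H_j+\sum_iH_iW_{ij}^2\Big).\tag{8}$$

A step is taken only if $\sum_jH_j>3n$, and then $\|H\|^2\ge9n$. From (7) and Lemma 2,

$$a^Tg\ge e^{-1/2}\|H\|^2-\tfrac54e^{1/2}n\ge0.6\|H\|^2-2.1n\ge\tfrac13\|H\|^2.$$

We have $\pi_j\delta_j=-\alpha g_j/\|H\|^2$. Since $W$ is monotone, the mean of the first term in (8) is

$$-\frac{\alpha}{\|H\|^2}\,(a^Tg+g^TWg)\le-\frac\alpha3.$$

For the second term, $|g_j|\le2.5H_j$ gives $\pi_j\delta_j^2\le6.25\alpha^2/\|H\|^2$. By the Cauchy–Schwarz inequality and (5), its mean is at most

$$\frac{43.75\lambda\alpha^2}{\|H\|^2}\sum_iH_i\gamma_i\le\frac{43.75\lambda\alpha^2\sqrt n\,\bar\omega}{\|H\|}\le\frac{0.4375\,\alpha}{3}.$$

Adding the two bounds gives $\sum_j\pi_j\Delta_j\le-\alpha/6$. □

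**Theorem 4** *Suppose that $\bar\omega\le\Omega$ at every step, for a fixed number $\Omega$. Then the algorithm terminates with probability one, at a strictly feasible point with $x^Ts\le2n\mu_0e^{-L}$. The expected number of steps is at most $4200\,n\lambda\Omega L$. In every run there are at most $56nL$ resets, regardless of $\Omega$.*

**Proof** Initially $\Phi\le3n/\lambda+n/8$. The potential increases only when $\mu$ is reduced, and then by at most $3(e-1)n/\lambda\le5.2n/\lambda$. Since $\Phi\ge0$, the sum of all decreases in any run is at most

$$\frac{3n}\lambda+\frac n8+\frac{5.2n}{\lambda}(\lambda L+1)\le7nL.\tag{9}$$

A reset removes a term $\frac12r_i^2>\frac18$ and changes no other term of $\Phi$. Hence there are at most $56nL$ resets.

Let $\tau$ be the number of steps. Lemma 3 and (9) give

$$\sum_{k\ge1}\frac{\Pr(\tau\ge k)}{600\lambda\Omega}\le7nL,$$

which is the stated bound on the expectation of $\tau$. At termination $\mu\le\mu_0e^{-L}$ and $x_js_j\le e^{1/2}\mu$ for every $j$. □

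The bound on resets is the purpose of the second term in (6). A poor basis may cause many steps, but it cannot cause many changes of scaling.

## 6 Identifying and updating the basis

We give two rules for part 4. The first applies to every monotone problem. The second is the rule of [2] for linear programs.

### 6.1 Dominant bases

Call a basis *dominant* if $|W_{ij}|\le4$ for all $i,j$. Let $f_i$ be the number of nonzeros in row $i$ of its tableau. Then $\gamma_i\le1+16f_i$, so we may use

$$\bar\omega=4+16\Big(\frac1n\sum_if_i^2\Big)^{1/2}.\tag{10}$$

A *principal pivot* on an index set $R$ exchanges the labels $u_i,w_i$ for $i\in R$. It is possible exactly when $T_{RR}$ is nonsingular. With $C$ the complement of $R$, the new tableau is

$$\begin{bmatrix}T_{RR}^{-1}&-T_{RR}^{-1}T_{RC}\\T_{CR}T_{RR}^{-1}&T_{CC}-T_{CR}T_{RR}^{-1}T_{RC}\end{bmatrix}.\tag{11}$$

By a *pivot* we mean the case $|R|\le2$. For a linear program, this is an ordinary basis exchange.

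**Lemma 5** *If $|W_{ij}|>4$, then $\det W_{RR}>2$ for at least one of $R=\{i\}$, $\{j\}$, $\{i,j\}$.*

**Proof** Diagonal entries of $W$ are nonnegative, which settles the case $i=j$. Otherwise suppose that all three determinants are at most 2. Write $W_{ij}=\sigma+\eta$ and $W_{ji}=\sigma-\eta$. Monotonicity gives $\sigma^2\le W_{ii}W_{jj}\le4$. The determinant of order two is $W_{ii}W_{jj}-\sigma^2+\eta^2\ge\eta^2$, so $\eta^2\le2$. Thus $|W_{ij}|\le2+\sqrt2<4$, a contradiction. □

The *dominance rule* pivots on a set given by Lemma 5 until the basis is dominant. It is applied before the first stage and in part 4 of every step. Let $W_0$ be the scaled tableau of the input.

**Lemma 6** *If $\|W_0\|\le e^L$, the dominance rule makes at most $83nL$ pivots in a run.*

**Proof** Every basis arises from the input basis by a principal pivot on some set $S$. Define its *volume* as the absolute value of the principal minor on $S$ of the input tableau, scaled with the current weights. The empty minor is 1.

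We use Tucker's formula [5, Section 4.1]: if $T'$ arises from $T$ by a principal pivot on $S$, then

$$\det T'_{RR}=\det T_{S\triangle R,\,S\triangle R}\,/\det T_{SS}.$$

Exchanging the labels at index $i$ replaces $d_i$ by $1/d_i$. It follows that a principal pivot on $R$ multiplies the volume by $|\det W_{RR}|$, where $W$ is the current scaled tableau.

Let $G\ge0$ be the logarithm of the ratio of the largest volume to the current volume. Initially $G\le nL$. A reset multiplies some volumes by one common factor in $[e^{-1},e]$ and leaves the others unchanged, so it increases $G$ by at most 1. Each pivot decreases $G$ by more than $\ln2$. By (9) there are at most $56nL$ resets, so the number of pivots is at most $57nL/\ln2\le83nL$. □

### 6.2 The greedy basis

For a linear program, order the indices by decreasing weight, breaking ties by index. Let $B$ be the greedy basis for this order. The following facts are standard, and the first is the observation behind [14].

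**Lemma 7** *The greedy basis satisfies $|V_{ij}|\le|(B^{-1}N)_{ij}|$. When one weight $\theta_k$ changes, the greedy basis changes by at most one exchange, which is found by scanning the row or column of $B^{-1}N$ indexed by $k$.*

**Proof** A nonbasic column of $A$ is a combination of the basic columns that precede it. So $(B^{-1}N)_{ij}\ne0$ implies $\theta_j\le\theta_i$, and the first claim follows from (2).

If column $k$ lies in every basis or in none, nothing changes. Otherwise let $B'$ be the greedy basis of $A$ with column $k$ removed. Let $l$ be the last index of $B'$ used in expressing column $k$. Neither $B'$ nor $l$ depends on $\theta_k$. The greedy basis is $B'$ if $l$ precedes $k$, and is $B'$ with $l$ replaced by $k$ otherwise.

When $k$ is nonbasic, $l$ is the last index with a nonzero in its tableau column. When $k$ is basic, $l$ is the first index with a nonzero in its tableau row. □

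## 7 Complexity results

**Theorem 8** *Apply the Relaxation Algorithm with the dominance rule and (10) to a monotone problem. Assume that the input is as in Section 4.2, that its tableau is given explicitly, and that $\|W_0\|\le e^L$. With probability one, the method returns a strictly feasible point with $x^Ts\le2n\mu_0e^{-L}$, after at most $83nL$ pivots. Moreover:*

*(a) If the root mean square of the row counts of every tableau generated is at most $\varphi$, the expected number of steps is $O(n(1+\varphi)L\log n)$.*

*(b) Suppose that every tableau generated, including the input, has at most $f\ge1$ nonzeros in each row and column. Then the method needs $O(nf)$ storage and an expected $O(nf^2L\log^2n)$ operations. It need not know $f$.*

*(c) Given $f$, a deterministic variant needs $O(nf^3L\log^2n)$ operations, provided that its own tableaux satisfy the assumption in (b).*

**Proof** The value (10) is always at most $4+16n$, and under the assumption in (a) it is at most $4+16\varphi$. The opening claims and (a) follow from Theorem 4 and Lemma 6.

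For (b), store the rows and columns of $T$ in balanced search trees, together with $\sum_if_i^2$ and the set of positions where $|W_{ij}|>4$. Store $x,s,\theta$ and compute scaled quantities when they are needed. Keep partial sums of $H_j$ and $H_j^2$ in a binary tree, so that testing (4) and drawing $j$ take $O(\log n)$ operations. Setting up these structures costs $O(nf\log n)$.

Parts 1 and 2 of a step affect at most $f+1$ indices, and only these can need a reset. A reset changes one row and one column of $W$. By (11), a pivot changes $O(f^2)$ entries. The costs are as follows.

| Operation | Number | Cost of each |
|---|---|---|
| Reduction of $\mu$ | $O(L\log n)$ | $O(n)$ |
| Parts 1 and 2 of a step | $O(nfL\log n)$, expected | $O(f\log n)$ |
| Reset | $O(nL)$ | $O(f\log n)$ |
| Pivot | $O(nL)$ | $O(f^2\log n)$ |

Summing these costs proves (b).

For (c), fix $\bar\omega=4+16f$ and choose an index with the smallest $\Delta_j$. The proof of Lemma 3 shows that this decreases $\Phi$ by at least $1/(600\lambda\bar\omega)$. The counts above then hold in every run.

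It remains to maintain the $\Delta_j$, which we keep in a heap. Each $\Delta_j$ is a sum of terms indexed by $i=j$ and by the rows $i$ with $W_{ij}\ne0$. Term $(i,j)$ depends only on $W_{ij}$ and on the data at indices $i$ and $j$. A change at one index therefore affects $O(f)$ terms. A step or a pivot costs $O(f^2\log n)$, a reset costs $O(f\log n)$, and a reduction of $\mu$ costs $O(nf)$. This proves (c). □

If a sparsity assumption fails in some runs, the same proof bounds the work done up to the first failure.

For the preconditioner of [2], the assumption can be stated in terms of the linear program alone, without reference to a run. Let $\mathcal G$ be the set of greedy bases of all weight vectors $\theta$ that satisfy

$$\Big|\ln\frac{x_j}{\theta_js_j}\Big|\le1,\qquad\Big|\ln\frac{x_js_j}{\mu}\Big|\le\frac12\qquad(j=1,\dots,n)$$

for some strictly feasible $(x,s)$ and some $\mu\in[e^{-L-1}\mu_0,\mu_0]$.

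**Corollary 9** *Suppose that, for every basis in $\mathcal G$, the matrix $B^{-1}N$ has at most $f\ge1$ nonzeros per row and column, each of magnitude at most $\kappa$, where $\kappa\ge1$. Suppose that a point centred for $\mu_0$ and the tableau of its greedy basis are given. Then a strictly feasible point of (1) with duality gap at most $2n\mu_0e^{-L}$ can be found with at most $56nL$ basis exchanges and an expected $O(n\kappa^2f^2L\log^2n)$ operations.*

**Proof** Restore the greedy basis after each reset, as in Lemma 7. By Lemma 2, every basis used belongs to $\mathcal G$. Lemma 7 gives $\omega(W)\le1+\kappa^2f$. If $f$ and $\kappa$ are unknown, use the largest values seen so far, taken to be at least 1. Now apply Theorem 4 and the costs in the proof of Theorem 8(b). □

### 7.1 A starting point that preserves sparsity

Suppose that (3) has a complementary solution $u^*,w^*\ge0$ with $\|u^*\|_\infty\le U$, where $U>0$ is known. Let $\mathbf 1$ be the vector of ones. Introduce complementary pairs $(v_j,z_j)$ and consider the standard bounded problem

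$$w=Tu+t+v,\qquad z=2U\mathbf 1-u.$$

It is monotone and of order $2n$. Taking $\lambda$ for this order, choose $Y>0$ with

$$Y\ge\max\{2\lambda\|UT\mathbf 1+t\|_\infty,\ U\|T\|_F\}.$$

The point with $u=z=U\mathbf 1$ and $v=Y\mathbf 1$ has all $|p_j|\le1/\lambda$ for $\mu_0=UY$, so it is centred. Choose $d_j^2=U/Y$ for $u_j$ and $d_j^2=Y/U$ for $v_j$. Then all $|r_j|\le\frac12$ and $\|W_0\|\le2$. The starting conditions of Theorem 8 hold for every $L\ge1$.

Suppose that the method stops with gap at most $\varepsilon$. Compare its output with the solution given by $u^*,w^*$, $v^*=0$ and $z^*=2U\mathbf 1-u^*\ge U\mathbf 1$. Monotonicity and nonnegativity give $v^Tz^*\le\varepsilon$. Hence

$$u,w>0,\qquad u^Tw\le\varepsilon,\qquad\|w-Tu-t\|_1\le\varepsilon/U.$$

The construction adds only two identity blocks. When it is used, the sparsity assumption refers to the tableaux of the enlarged problem.

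### 7.2 The sparsity assumption

The assumption does not require the problem to have small separators. Let $T$ be one tableau with at most $k\ge1$ nonzeros per row and column. Suppose that another basis differs from it on a set $R$, and that the graph of $T_{RR}$ has connected components of at most $h$ vertices. Then $T_{RR}^{-1}$ has at most $h$ nonzeros per row and column. By (11), the new tableau has at most $3hk^2$.

It is therefore enough that each basis used differs from some sparse tableau in small clusters. The graph of $T$ itself may be an expander, and the clusters may change during the run.

The assumption may also be applied to one range of $\mu$ at a time. Every stage ends at a centred point with valid weights and a dominant basis, for which $\|W\|\le4f$. Theorem 8 can thus be applied again from that point with any $L\ge\ln(4f)$. Dense tableaux early in a run do not affect the bound for a later sparse phase.

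## 8 Conclusions

We have shown that a basis can serve as the only linear algebra in a path-following method for linear programs, convex quadratic programs and monotone complementarity problems. From a well-centred, suitably scaled start, the method needs $O(nL)$ pivots. Its number of steps is governed by the row norms of the scaled tableau. When all tableaux generated have at most $f$ nonzeros per row and column, the expected work is $O(nf^2L\log^2n)$, without the factor $\sqrt n$ of the short-step analysis.

Two limitations remain. The number of steps depends on a mean row count, but the total work depends on the largest row or column count, so a few dense rows or columns can spoil the bound. The behaviour of the method in finite precision has also not been analysed.
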